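# Nearly Convergent Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Savage, Weiner and Krone proved that neighborhood search is certain to find an optimum, for every linear cost, exactly when each neighborhood contains all polytopal neighbors. We ask how much can be saved if any one of the k best solutions is acceptable. For problems on 0-1 vectors of length n, with symmetric neighborhoods and k = o(√n), the largest neighborhood can shrink at most to its square root, apart from a subexponential factor. Random problems show that this exponent is best possible as k ranges over the constants, and that no polynomial bound holds when k is exponentially large. For arbitrary vectors and directed neighborhoods, accepting the second best solution saves at most a square root of the average size, while accepting the third best can reduce exponential neighborhoods to linear ones.

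## I. Introduction

Suppose a linear cost is to be maximized over a finite set of vectors by neighborhood search, and the neighborhoods must be fixed before the cost is known. Savage, Weiner and Krone (13) found the smallest neighborhoods for which every local optimum is global. The neighborhood of s is the set O(s) of solutions adjacent to s on the convex hull. These sets can be very large, as Weiner, Savage and Bagchi (14) showed for the traveling salesman problem.

The failure exhibited in (13) is, however, the mildest one possible. When a member of O(s) is omitted, a cost is produced for which the search stops at the *second best* solution. This leaves open whether much smaller neighborhoods could always deliver one of the few best solutions.

Other relaxations have been studied. Savage (12) estimated the probability that a local optimum is global. Papadimitriou and Steiglitz (11) showed that, unless P = NP, efficiently searchable neighborhoods for the traveling salesman problem admit local optima far from optimal in cost. Judging a solution by its rank is the idea of domination analysis (5). The ε-nets of Haussler and Welzl (7) give small neighborhoods that guarantee a place in a fixed top *fraction* of the solutions, but their bound saves nothing for a fixed top *number*. Laarhoven (9) found a square-root saving of a different kind, under the Gaussian heuristic, in approximating the Voronoi cell of a lattice in volume. We know of no earlier general comparison between O(s) and the neighborhoods that guarantee a bounded rank.

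Our main result is such a comparison for problems on 0-1 vectors of length n. If symmetric neighborhoods with at most D members always yield one of the k best solutions, then

$$|O(s)|\le (D+1)^2\,(n+1)^{4(k-1)^2}\quad\text{for every solution } s .$$

For problems with a transitive group of affine symmetries, the neighborhoods need not be symmetric. Conversely, for each ε > 0 there are a constant k and 0-1 problems in which every |O(s)| exceeds $D^{2-\varepsilon}$ by an exponential factor. We also give examples that mark the limits of this law.

## II. The Problems Considered and k-Exact Neighborhoods

We use the terminology of (13). A *discrete linear optimization* (DLO) problem is a finite set $S\subset R^n$ of *solutions*. Under a *parameter* $x\in R^n$ the cost of s is $s\cdot x$, and cost is maximized. Each solution is assumed to be the unique optimum for some parameter. In a *subset problem*, $S\subseteq\{0,1\}^n$. The *dimension* of a problem is that of the affine hull of S. We say that t *beats* s if $t\cdot x>s\cdot x$.

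A *neighborhood structure* N assigns a set $N(s)\subseteq S\setminus\{s\}$ to each solution, and we put $N[s]=N(s)\cup\{s\}$. The *size* of N is the largest |N(s)|. The structure is *symmetric* if $t\in N(s)$ implies $s\in N(t)$. A solution s is a *local optimum* if no member of N(s) beats it. In a subset problem, distance means Hamming distance, and the *r-change* structure joins all pairs of solutions at distance at most r.

**Definition:** N is *k-exact* if, for every parameter, every local optimum is beaten by fewer than k solutions.

We use the following results of (13), namely its Theorems 1 and 2, Lemma 6 and Corollary.

1. N is 1-exact, or *exact*, if and only if $O(s)\subseteq N(s)$ for all s.
2. The structure O is symmetric.
3. The statement $t\in O(s)$ is equivalent to each of these: for some parameter t is the only solution that beats s; for some parameter s and t are the only optimal solutions.

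Section III describes the sets that can occupy the top places in the order of costs. Section IV derives the lower bound, and Section V shows that it is sharp. Section VI treats general DLO problems.

## III. Caps and Cuts

**Definition:** Let A be a finite subset of $R^n$. A pair (W,G) of subsets of A is a *cut* of A if some affine function is positive on W, zero on G, and negative on the rest of A. A set W is a *cap* of A if $(W,\emptyset)$ is a cut.

The empty set and A itself are caps. By facts 2 and 3, two solutions s and t form a cap of S if and only if $t\in O(s)$. (A tie between them can be broken by a small change of the parameter.)

**Notation:** rank A is the largest number of affinely independent points in A. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates.

**Lemma 1:**

a) If (W,G) is a cut of A and (W′,G′) is a cut of G, then $(W\cup W',G')$ is a cut of A. In particular, $W\cup Y$ is a cap of A for every cap Y of G.

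b) Let $A\subseteq\{0,1\}^n$ and let Z be a subcube. Then $(\emptyset,A\cap Z)$ is a cut of A, and $W\cap Z$ is a cap of A whenever W is. In particular, each single point of A is a cap.

Proof: If f and f′ define the two cuts in a), take $f+\delta f'$ with δ > 0 small. For b), let g(y) count the fixed coordinates of Z at which y has the wrong value. This function is affine on the cube, and −g defines the stated cut. If f defines the cap W, then $f-\lambda g$ defines $W\cap Z$ for large λ.

QED

**Lemma 2:** For every cap W of A there is a cut (W,G) of A with $\operatorname{rank}G\ge\operatorname{rank}A-|W|$.

Proof: Choose a cut (W,G) with G maximal, and let f define it. Suppose a point of A lies outside the affine hull of $W\cup G$. Take an affine g that vanishes on $W\cup G$ and is positive at that point. Increase λ from zero until $f+\lambda g$ first acquires a new zero in A. This enlarges G, a contradiction. Hence $\operatorname{rank}A=\operatorname{rank}(W\cup G)\le|W|+\operatorname{rank}G$.

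QED

The next lemma is our only use of k-exactness for k ≥ 2 in the lower bound. It applies wherever s stands within the cap, even at the very top.

**Lemma 3:** Let N be k-exact for a subset problem S. Let W be a cap of S that contains s and is disjoint from N(s). Then for each coordinate i, at most k−1 points of W differ from s in coordinate i.

Proof: Let f define W, so that f(s) > 0, and put

$$g(y)=f(y)+f(s)\,|y_i-s_i| .$$

This function is affine on the cube, so up to a constant it is a cost. If $y_i\ne s_i$, then y beats s exactly when f(y) > 0. If $y_i=s_i$, then y beats s exactly when f(y) > f(s). All solutions that beat s therefore lie in W, and s is a local optimum. It is beaten by every point of W with $y_i\ne s_i$.

QED

## IV. The Square-Root Bound

A k-exact structure may omit an edge of the polytope. We show that the neighborhoods of the two ends must then almost meet.

**Theorem 1:** Let $S\subseteq\{0,1\}^n$ have dimension d, let N be any k-exact structure, and let $t\in O(s)$. Then some point of N[s] and some point of N[t] are at distance at most $4(k-1)^2n/d$.

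Proof: We may assume that N[s] and N[t] are disjoint, and hence that k ≥ 2. We may also assume that d > 4(k−1), since otherwise the stated distance is at least n.

*Step 1: many solutions are tied just below s and t.* The set {s,t} is a cap, so Lemma 2 gives a cut ({s,t},G) of S with rank G ≥ d−1. Choose a coordinate j in which s and t differ, and divide G into two parts according to that coordinate. One part, H, has rank at least (d−1)/2. After exchanging the names s and t if necessary, the points of H agree with t in coordinate j. By Lemma 1, ({s,t},H) is a cut of S, and so

$$\{s,t\}\cup Y\ \text{ is a cap of } S \text{ for every cap } Y \text{ of } H. \tag{A}$$

*Step 2: many of them are neighbors of s.* Let U be maximal among the caps of H that are disjoint from N(s). The cap $\{s,t\}\cup U$ of S is disjoint from N(s), and all its points other than s differ from s in coordinate j. Lemma 3 gives |U| ≤ k−2.

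By Lemma 2 there is a cut (U,V) of H with

$$|V|\ge \frac{d-1}{2}-(k-2)\ge \frac d4 .$$

For each $v\in V$, the set $U\cup\{v\}$ is a cap of H by Lemma 1. The maximality of U thus gives $V\subseteq N(s)$. In particular V is disjoint from N(t).

*Step 3: these neighbors gather around a few points of N[t].* Put

$$P=\{t\}\cup(U\cap N(t)),$$

so that $P\subseteq N[t]$ and |P| ≤ k−1. We claim that

$$\text{a subcube disjoint from } P \text{ contains at most } k-1 \text{ points of } V. \tag{B}$$

Let Z be such a subcube. By Lemma 1, $Y=(U\cup V)\cap Z$ is a cap of H. By (A), $\{s,t\}\cup Y$ is a cap of S. It is disjoint from N(t), because Z avoids $U\cap N(t)$, while s and the points of V lie in N[s]. Since $t\notin Z$, there is one coordinate in which all points of Z differ from t. Lemma 3, applied at t, gives |Y| ≤ k−1. This proves (B).

Now partition the cube into subcubes $Z_p$, $p\in P$, with $Z_p\cap P=\{p\}$. To do so, repeatedly split any part containing two points of P on a coordinate where they differ. For each p and i, the set $\{y\in Z_p: y_i\ne p_i\}$ is empty or is a subcube disjoint from P. Summing (B) over p and i gives

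$$\sum_{p\in P}\ \sum_{v\in V\cap Z_p}\operatorname{dist}(v,p)\le (k-1)^2n .$$

The sum has |V| ≥ d/4 terms, so one of them is at most $4(k-1)^2n/d$.

QED

The partition in Step 3 is of the kind used by Lawler (10) to list the k best solutions, and in (1) to remove vertices from a 0-1 polytope.

**Notation:** Put $B=\sum_{i\le 4(k-1)^2}\binom ni$. Then $B\le(n+1)^{4(k-1)^2}$, and $B=2^{o(n)}$ when $k=o(\sqrt n)$.

**Corollary 1:** If a subset problem has a symmetric k-exact structure of size D, then $|O(s)|\le (D+1)^2B$ for every solution s.

Proof: Project S onto d coordinates that determine the points of its affine hull. This preserves the affine functions on S, and hence both O and k-exactness. We may therefore assume d = n. By Theorem 1 and symmetry, each $t\in O(s)$ is obtained by choosing $u\in N[s]$, then a solution v within distance $4(k-1)^2$ of u, and then $t\in N[v]$.

QED

**Corollary 2:** If the r-change structure is k-exact for a subset problem of dimension d ≥ 1, then the $\lfloor 2r+4(k-1)^2n/d\rfloor$-change structure is exact.

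Proof: Theorem 1 and the triangle inequality bound the distance from s to any member of O(s).

QED

Call a problem *homogeneous* if the permutations of S induced by affine maps act transitively on S. The traveling salesman and assignment problems are homogeneous, as is every binary linear code. For such problems the bound holds for each separate neighborhood.

**Corollary 3:** Let N be a k-exact structure, not necessarily symmetric, for a homogeneous subset problem. Then $|O(s)|\le(|N(s)|+1)^2B$ for every solution s.

Proof: Again assume d = n, and fix s. For each t choose $g_t$ uniformly among the affine permutations that take s to t, and put $N'(t)=g_tN(s)$. Since k-exactness is a separate condition on each neighborhood, and is preserved by these permutations, N′ is k-exact. It remains so if N′(s) is replaced by N(s).

By transitivity, the expected number of t with $v\in g_tN[s]$ is the same for all solutions v, and so equals |N[s]|. At most |N[s]|B solutions v lie within distance $4(k-1)^2$ of N[s]. By Theorem 1, $g_tN[s]$ contains one of them for every $t\in O(s)$. Taking expectations gives the result.

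QED

## V. Sharpness of the Bound

Our examples are random subsets of the cube, whose polytope graphs have been studied in (2,3,8).

**Notation:** Logarithms are to base 2, except for ln. Let $h(z)=-z\log z-(1-z)\log(1-z)$, and for $\mu\in[0,1]^n$ put $E(\mu)=\sum_i h(\mu_i)$.

Fix an integer a ≥ 4 and a number ρ with 0 < ρ < 1/4. Put η = 1/a, and fix a positive integer k with $k\eta^2\rho>\log(k+1)$. Set

$$R=\rho n,\qquad \ell=\lfloor(1-\eta)R\rfloor,\qquad \beta=\frac{1+\eta}{2(1-\eta)},\qquad r=\lfloor\beta R\rfloor .$$

Form S by taking each point of $\{0,1\}^n$ independently with probability $2^{-R}$. The following properties are proved in the appendix.

**Lemma 4:** With probability tending to 1 as n grows, all of the following hold.

a) Whenever the intersection of a half-space and a Hamming ball contains at least $n^32^R$ points of the cube, it contains more than n solutions.

b) The mean μ of any k distinct solutions satisfies $E(\mu)>(1-\eta^2)R$.

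c) For every solution s, the set O(s) has at least $\frac14 2^{-R}\binom{n-k}{\ell}$ members at distance ℓ from s.

From now on n is large and S has these properties. By c), the two best solutions can be almost R apart. The next lemma shows that nearly all of the few best solutions are nevertheless within about R/2 of any one of them. The use of E to count the cube points in a half-space goes back to Dyer, Füredi and McDiarmid (4).

**Lemma 5:** If W is a cap of S with |W| ≤ n, and $s\in W$, then fewer than k points of W are at distance more than r from s.

Proof: By complementing coordinates we may assume s = 0. Take any k distinct points of W and let μ be their mean. Their average distance from s is $\sum\mu_i$, so it suffices to prove that this is at most βR.

Put π = (1−η)μ and q = ak. Form a matrix with q rows, consisting of a−1 copies of each chosen point and k copies of s. The mean of the rows is π. If f defines the cap W, then f(π) > 0.

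Permute each column independently and uniformly at random. The mean of the rows does not change, so f is positive on at least one row. Every row now has the product distribution ν in which coordinate i equals 1 with probability $\pi_i$. Hence $\nu(f>0)\ge1/q$.

Under ν, the variable $-\log\nu(y)$ has mean E(π) and is a sum of n independent terms lying in [0, log q]. By Chebyshev's inequality it is at least $E(\pi)-n^{2/3}$, except with probability at most 1/(2q). So f is positive on at least $2^{E(\pi)-n^{2/3}}/(2q)$ points of the cube. At most n of them are solutions. Lemma 4a), with the whole cube as the ball, gives

$$E(\pi)\le R+o(n). \tag{C}$$

Put $\Lambda=-\sum\log(1-\pi_i)$. For each i,

$$h(\pi_i)=(1-\eta)\big[-\mu_i\log\pi_i-(1-\mu_i)\log(1-\pi_i)\big]-\eta\log(1-\pi_i),$$

and the bracket is at least $h(\mu_i)$ by Gibbs' inequality. Thus $E(\pi)\ge(1-\eta)E(\mu)+\eta\Lambda$. From (C) and Lemma 4b),

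$$\eta\Lambda\le(\eta+\eta^2-\eta^3)R+o(n).$$

For large n, both Λ and E(π) are therefore at most (1+η)R.

We combine these two bounds by means of the inequality

$$2z\le(1-\ln2)\,h(z)-(\ln 2)\log(1-z),\qquad 0\le z<1. \tag{D}$$

To verify it, use the standard bound $h(z)\ge4z(1-z)$ and consider

$$\varphi(z)=4(1-\ln2)z(1-z)-\ln(1-z)-2z .$$

We have φ(0) = φ(1/2) = 0 and

$$\varphi'(z)=(1-2z)\Big(4(1-\ln2)-\frac1{1-z}\Big).$$

Since 1 < 4(1−ln 2) < 2, the function φ first increases, then decreases until z = 1/2, and then increases. So φ ≥ 0, which proves (D).

Summing (D) over $z=\pi_i$ gives

$$2(1-\eta)\sum\mu_i\le(1-\ln2)E(\pi)+(\ln2)\Lambda\le(1+\eta)R .$$

QED

**Theorem 2:** For every ε with 0 < ε < 1 there are constants k and c > 0 such that, for all large n, some subset problem $S\subseteq\{0,1\}^n$ and some r ≥ cn have the following properties.

a) The r-change structure is k-exact.

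b) If D is the size of this structure, then every O(s) has at least $2^{cn}D^{2-\varepsilon}$ members at distance at least (2−ε)r from s.

Proof: We use the problem constructed above, and choose a and ρ at the end.

a) Suppose that s is beaten by at least k solutions under x, and assume s = 0. Subtract a small positive number from every coordinate of x. The same solutions beat s, and no other solution ties with it.

Write |y| for the number of ones in y. Distinct nonzero 0-1 vectors are not parallel, so after a further small perturbation the ratios $y\cdot x/|y|$ are distinct for the solutions y ≠ 0. Choose λ > 0 so that exactly k ratios exceed λ and none equals it. When λ is subtracted from every coordinate of x, these k solutions have positive cost, s has cost zero, and all others have negative cost.

Together with s, these k solutions therefore form a cap. By Lemma 5 one of them is within distance r of s. It beats s under the original parameter, so s is not a local optimum.

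b) We have $\log D\le nh(\beta\rho)$, the usual bound for a Hamming ball. The logarithm of the number in Lemma 4c) is

$$n\big(h((1-\eta)\rho)-\rho\big)-o(n).$$

Choose a so large that (1−η)/β > 2−ε. Then ℓ ≥ (2−ε)r for large n. As ρ tends to zero,

$$\frac{h((1-\eta)\rho)-\rho}{h(\beta\rho)}\longrightarrow\frac{1-\eta}{\beta}.$$

Choose ρ so that this ratio exceeds 2−ε, and then take c small enough.

QED

These problems have dimension $d\ge\log|S|\ge cn$, so the additive term in Corollary 2 is bounded. Hence neither the exponent 2 in Corollary 1 nor the factor 2 in Corollary 2 can be replaced by a smaller constant valid for all fixed k.

In these examples the saving is available even when the true optimum is required. A *pool search* keeps a fixed number of distinct solutions. As long as some neighbor of a member lies outside the pool and beats the worst member, such a neighbor replaces the worst member.

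**Corollary 4:** In the problems of Theorem 2, take any parameter under which no two solutions tie. A pool search with 2k solutions and the r-change structure ends with the 2k best solutions, whatever the initial pool.

Proof: Let W be the cap of the 2k best solutions. By Lemma 5 each point of W has at least k neighbors in W, so W is connected under the structure. The search ends because the total cost of the pool increases. The best member of the final pool Y is a local optimum and so lies in W. If Y ≠ W, the worst member of Y is beaten by all of W. By connectedness, some member of $Y\cap W$ has a neighbor in $W\setminus Y$, and the search could continue.

QED

The last stage of this search examines at most 2kD neighbors, roughly the square root of the number that (13) requires of a search keeping one solution.

One might hope to replace B in Corollary 1 by a polynomial in n and k. This is impossible, even with a higher power of D.

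**Theorem 3:** For every C ≥ 1 and all large n there are a subset problem in $\{0,1\}^n$, an integer K exponential in n, and a symmetric K-exact structure of size D, such that $|O(s)|\ge(nKD)^C$ for every solution s.

Proof: Use the random problem with a = 4. Fix an integer b ≥ 2C and put

$$q=2^{b+1},\qquad m=\lceil R/b\rceil,\qquad M=n^32^R .$$

For large n we have $q^m>M$. Take the (m+1)-change structure, and let s be a local optimum. We may assume s = 0 and $x_1\ge\dots\ge x_n$. Let L be the set of cube points with positive cost and at most m+1 ones. It contains no solution, so |L| < M by Lemma 4a).

We count all cube points y of positive cost. List the positions of the ones of y in increasing order. Divide the list into j blocks of length q, followed by a remainder of length less than q. Call the first positions $u_1<\dots<u_j$ of the blocks the *leaders*.

If j ≥ 1, then $x_{u_1}+\dots+x_{u_j}>0$. This is clear when $x_{u_j}>0$. Otherwise the remainder has nonpositive cost, and $0<y\cdot x\le q(x_{u_1}+\dots+x_{u_j})$. Since the terms are nonincreasing, every initial partial sum is positive too.

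Let 1 ≤ i ≤ min(j, m+1). Choose the position $u_1$ and one position from each of the intervals $(u_1,u_2],\dots,(u_{i-1},u_i]$. Every such choice gives a different point of L. Hence

$$(u_2-u_1)\cdots(u_i-u_{i-1})<M .$$

Each factor is at least q, so j ≤ m. The set of leaders is thus empty or is itself a point of L.

Given the leaders, the displayed inequality with i = j leaves at most $M^{q-1}$ ways to fill all blocks but the last. Fewer than 2q further ones remain to be placed. So at most $(M+1)^q(n+1)^{2q}$ points have positive cost. For large n the structure is therefore K-exact with $K=\lceil2^{(q+1)R}\rceil$.

Finally,

$$\log(nKD)\le n\big((q+1)\rho+h(\rho/b)\big)+o(n),\qquad \log|O(s)|\ge n\big(h(3\rho/4)-\rho\big)-o(n).$$

As ρ tends to zero, the ratio of the second coefficient of n to the first tends to 3b/4 > C. A small fixed ρ gives the result.

QED

## VI. General DLO Problems

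We now allow arbitrary vectors and structures that are not symmetric. The square-root law survives on average for k = 2, and fails for k = 3.

**Theorem 4:** If a DLO problem of dimension at least 2 has a 2-exact structure N of size D, then the average of |O(s)| over all solutions is at most $2D^2+4D$.

Proof: Let s, t, u be consecutive vertices of a two-dimensional face F of the convex hull of S. In the plane of F, some line through s has t and u, and no other vertex of F, strictly on one side. Take a corresponding cost and add a large multiple of a cost maximized exactly on F. Then t and u are the only solutions that beat s, so N(s) contains t or u.

Call (s,u) an *arc* if $u\in N(s)$. We charge each edge st of the polytope to an arc or to a path of two arcs. If (s,t) or (t,s) is an arc, charge the edge to it. Otherwise choose a two-dimensional face F containing the edge, and let u be the other neighbor of t on F. Then (s,u) is an arc.

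Case 1: F is not a triangle. Charge the edge to (s,u). This arc is a diagonal of F, so it determines F and leaves two possibilities for t.

Case 2: F is a triangle. By the first paragraph, (t,u) is also an arc, and so is one of (u,s) and (u,t). Charge the edge to a path of two arcs joining its ends.

Each arc is charged at most twice and each path at most once. The polytope therefore has at most $|S|(2D+D^2)$ edges.

QED

The next example adds points just outside a cyclic polytope. The use of squared polynomials to exhibit faces of that polytope is classical (6).

**Theorem 5:** For every positive multiple n of 12 there is a DLO problem in $R^n$ with more than $2^{n/12}$ solutions such that $O(s)=S\setminus\{s\}$ for every s, and which has a (non-symmetric) 3-exact structure of size 8n+1.

Proof: Let n = 12b. A word of length 3b over 16 letters agrees in b or more places with at most $8^b16^{2b}$ words. Greedy selection thus gives $2^b$ words, any two of which agree in fewer than b places.

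Label the 48b pairs (place, letter) by the even integers 2, 4, …, 8n. The words become a family $\mathcal A$ of sets of size 3b whose pairwise intersections have fewer than b elements. No member is contained in the union of two others, or in another member with one element added. The union of any three members has more than n/2 elements.

Let $\gamma_1,\dots,\gamma_{8n+1}$ be the points $(i,i^2,\dots,i^n)$, translated so that their sum is zero. We call them *hubs*. The solutions are the hubs and the points

$$p_A=\frac{1+\delta}{3b}\sum_{i\in A}\gamma_i,\qquad A\in\mathcal A,$$

where δ > 0 is small.

Under any parameter, the costs of the hubs are the values Q(1), …, Q(8n+1) of a polynomial of degree at most n, and these values sum to zero. Every such polynomial occurs. A nonzero parameter can be scaled so that the largest value is 1, and we then call Q *normalized*. The cost of $p_A$ is 1+δ times the mean of Q on A.

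*All pairs are adjacent.* For a nonempty set I of at most n/2 hub indices, take

$$Q(z)=1-\lambda\prod_{i\in I}(z-i)^2,$$

with λ > 0 chosen so that the values sum to zero. The hubs in I have cost 1 and the other hubs have less. If $A\subseteq I$, then $p_A$ has cost 1+δ. Otherwise its cost is below 1, provided δ is small. There are only finitely many such conditions on δ.

The choices I = {i} and I = A show that each solution can be the unique optimum. The choices I = {i,j} and $I=A\cup A'$ show that any two hubs are adjacent, and so are any two of the other points. The choice $I=A\cup\{i\}$ gives the cut $(\{p_A\},\{\gamma_j:j\in I\})$. Since $\{\gamma_i\}$ is a cap of the second set, $\{p_A,\gamma_i\}$ is a cap of S by Lemma 1a).

*At most two solutions beat the best hub.* We first show that a normalized Q cannot equal 1 at n/2+1 of the even labels. If it did, list these integers and their successors as $z_1<\dots<z_{n+2}$. Then $Q(z_j)-1$ is zero for odd j and nonpositive for even j. Since Q has degree at most n,

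$$\sum_j\frac{Q(z_j)-1}{\prod_{l\ne j}(z_j-z_l)}=0 .$$

The denominators with j even all have the same sign, so every term vanishes. Thus Q is identically 1, and its values do not sum to zero.

The normalized polynomials form a compact set. Hence there is a θ with 0 < θ < 1 such that, for every normalized Q and any three members of $\mathcal A$, the mean of Q on one of the three is at most θ. Take δ so small that (1+δ)θ ≤ 1. Then at most two points $p_A$ have cost above 1.

Let N(s) consist of all hubs other than s. A local optimum is at least as good as every hub, so at most two solutions beat it.

QED

## VII. Discussion

A count of polytopal neighbors is used in (13,14) to rule out small exact neighborhoods. For a subset problem, a superpolynomial count rules out more. For no fixed k can a symmetric structure of polynomial size guarantee one of the k best solutions. If the problem is homogeneous, as the traveling salesman problem is, the same holds for every structure. Theorem 2 shows that the square root lost in this deduction is unavoidable in general, and Theorem 5 shows that the deduction does not extend to all structures on all DLO problems.

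Two cases remain open. Corollary 1 gives nothing once k reaches the order of √n, while Theorem 3 uses an exponentially large k. We do not know what happens when k is a large polynomial in n. Also, the example of Theorem 5 gives up both 0-1 vectors and symmetry. Theorem 1 needs no symmetry, but for k ≥ 3 we do not know whether a counting bound like Corollary 1 holds for directed structures on subset problems that are not homogeneous.

## Appendix

We prove Lemma 4. Two standard Chernoff bounds are used. A binomial variable X with mean m satisfies $\Pr(X\le m/2)\le e^{-m/8}$, and $\Pr(X\ge z)\le2^{-z}$ for z ≥ 6m.

Proof of a): Half-spaces cut out $2^{O(n^2)}$ subsets of the cube, and there are at most $(n+1)2^n$ Hamming balls. A fixed set of at least $n^32^R$ points contains at most n solutions with probability at most $e^{-n^3/8}$. The union bound applies.

Proof of b): There are $(k+1)^n$ possible means μ. The number of ordered k-tuples of cube points with mean μ is

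$$\prod_i\binom{k}{k\mu_i}\le2^{kE(\mu)} .$$

A tuple of distinct points lies in S with probability $2^{-kR}$. The expected number of tuples violating b) is thus at most $(k+1)^n2^{-k\eta^2R}$, which tends to zero by the choice of k.

Proof of c): As in (2,3), we obtain edges from subcubes that contain no other solution. Fix a cube point s, and reveal which points at distance less than ℓ from s belong to S. Except with probability $o(2^{-n})$, both of the following hold.

1. For each j < ℓ, at most $6\cdot2^{-R}\binom nj+3n$ solutions are at distance j from s.
2. Fewer than k solutions are within distance √n of s.

Indeed, the first statement fails with probability at most $n2^{-3n}$. The second fails with probability at most $(2^{o(n)-R})^k$, and kρ > 16.

Assume both statements. Choose a set J of n−k coordinates that omits, for each solution other than s within distance √n, a coordinate where it differs from s. Say that a solution other than s *blocks* an ℓ-subset T of J if the coordinates where it differs from s form a proper subset of T.

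No solution within distance √n blocks any T. A solution at distance j < ℓ blocks a uniformly random T with probability at most

$$\binom{\ell}{j}\Big/\binom{n-k}{j}\le2^{-j},$$

because ℓ ≤ (n−k)/2. For the same reason $\binom nj\le2^k\binom{n-k}j$. The probability that T is blocked is therefore at most

$$\sum_{\sqrt n<j<\ell}\Big(6\cdot2^{k-R}\binom\ell j+3n2^{-j}\Big)\le6\cdot2^{k+\ell-R}+6n2^{-\sqrt n}=o(1).$$

So at least half of the sets T are unblocked.

For each unblocked T, let $t_T$ be obtained from s by changing the coordinates in T. These points have not been revealed. The number of them in S is binomial, with mean at least $\frac122^{-R}\binom{n-k}{\ell}$. This mean is exponential in n, since $h((1-\eta)\rho)\ge2(1-\eta)\rho>\rho$. The number is thus at least half its mean, except with probability $o(2^{-n})$.

If s and $t_T$ are both solutions, they are the only solutions in the subcube that they span, so $t_T\in O(s)$ by Lemma 1b). A union bound over the $2^n$ points s completes the proof.

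QED
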